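\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Wel}{\mathrm{Wel}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Approximate Revenue Equivalence for the Descending Price Auction\\ with I.I.D.\ Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The descending price auction for a matching market charges the maximum market-clearing prices for the reported valuations. We compare its equilibrium revenue with the revenue of the VCG mechanism when $n$ i.i.d.\ unit-demand buyers compete for $m$ heterogeneous goods. If a buyer's values for different goods are pairwise independent and $n\ge 36m$, the ratio of the two revenues is $1\pm O(\sqrt{m/n})$ in every Bayesian Nash equilibrium and every coarse correlated equilibrium. The marginal distributions need only have finite means. If the values are independent and regular, the revenue is also a $1-O(\sqrt{m/n})$ fraction of that of the optimal Bayesian mechanism. If the values are arbitrarily correlated across goods, then for every $n\ge2$ and every symmetric Bayesian Nash equilibrium the ratio lies between $\Omega(m^{-5})$ and $2^{O(m^2)}$, uniformly over priors.
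\end{abstract}

\section{Introduction}

An advertising platform sells several kinds of placements at once, and its advertisers disagree about which kind is best. When each advertiser wants one placement, the platform is running a matching market. Such a market usually has many market-clearing price vectors (MCPs), and the platform must choose one.

The ascending auction of Demange, Gale and Sotomayor \cite{DGS} chooses the minimum MCP, which gives the payments of the Vickrey-Clarke-Groves (VCG) mechanism. Su, Abernethy, Schoenebeck and Subramanian \cite{SASS} gave a strongly polynomial descending auction that reaches the maximum MCP, in the hope of collecting more. However, buyers who face the maximum MCP misreport. Su et al.\ report a $3\times3$ market with non-identical buyers in which their auction beats VCG in equilibrium, and two $2\times 2$ markets with i.i.d.\ buyers in which the revenues coincide. They leave the general comparison open.

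For one good and i.i.d.\ buyers the answer is classical: the Dutch and English auctions earn the same expected revenue \cite{Vickrey,Myerson}. The proof rests on the fact that both auctions allocate efficiently. With several goods a buyer may shade different coordinates by different amounts, so nothing forces the equilibrium matching to be efficient, and no general formula for the equilibrium is available. Welfare guarantees do not settle the matter either, since VCG revenue can be an arbitrarily small fraction of welfare. We ask how much of revenue equivalence survives.

\subsection{Our contribution}

We prove two approximate revenue equivalence theorems for $n$ i.i.d.\ buyers and $m$ goods. Neither requires solving for an equilibrium.

Theorem~\ref{thm:thick} assumes that values are pairwise independent across goods, or boundedly dependent, and that buyers outnumber goods by a large enough constant factor. Under pairwise independence, every equilibrium earns $1\pm O(\sqrt{m/n})$ times the VCG revenue, and its welfare loss is $O(m/n)$ times the VCG revenue. This includes asymmetric and coarse correlated equilibria. The marginals may be irregular, heavy-tailed, or dependent on $n$. For independent regular values it follows that the auction is asymptotically optimal among all Bayesian mechanisms, although it uses no reserve price, entry fee or knowledge of the prior (Corollary~\ref{cor:opt}).

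Theorem~\ref{thm:general} allows any correlation across goods and any $n\ge2$. Every symmetric Bayesian Nash equilibrium earns at least $\Omega(m^{-5})$ and at most $2^{O(m^2)}$ times the VCG revenue. No lower bound of this kind holds for non-identical buyers, even with one good (Appendix~\ref{app:iid}). The proof uses the combinatorial structure of the maximum MCP. A cautious buyer pays only when the other bids are one buyer short of filling a set of goods, and symmetry lets us charge these near misses to the events in which the set is filled.

\section{Related Work}

The lattice of MCPs is due to Shapley and Shubik \cite{SS}, and the incentive properties of its extreme points are developed in \cite{Leonard,DG}. Payoff equivalence extends to multi-dimensional types \cite{KM}, but it compares mechanisms that implement the same allocation. Bali and Jackson \cite{BJ} prove an asymptotic revenue equivalence for one good as the number of bidders grows. Maskin and Riley \cite{MR} show that with non-identical bidders either format can earn more.

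Babaioff, Lucier, Nisan and Paes Leme \cite{BLNP} study our pricing rule under the name Dutch Walrasian mechanism. They prove constant-factor welfare guarantees, using the smoothness framework \cite{ST}. Welfare in large markets is studied in \cite{FILRS,CT,HSV}. For one good, uniqueness of equilibrium and the reach of coarse correlated equilibria are studied in \cite{CH,FLN,AB}. We take from this literature the method of testing an equilibrium against deviations built from its own price distribution.

Revenue guarantees for non-truthful auctions begin with Hartline, Hoy and Taggart \cite{HHT}, who treat single-parameter regular bidders using reserves or duplicates. For multi-dimensional bidders, Daskalakis et al.\ \cite{DFLSV} and Cai, Chen and Wu \cite{CCW} obtain a constant fraction of the optimal revenue with independent items. Their bidders need not be identical, but their auctions use entry fees or reserves chosen with information about the prior. On the truthful side, Roughgarden, Talgam-Cohen and Yan \cite{RTY} analyze VCG in matching markets by comparing it with separate second-price auctions, and we use the same benchmark. Eden et al.\ \cite{EFFTW} and Beyhaghi and Weinberg \cite{BW} compare that benchmark with the optimal mechanism. We know of no earlier general multiplicative comparison between VCG revenue and the Bayesian equilibrium revenue of the maximum MCP rule with multi-dimensional types.

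\section{Preliminaries and Problem Formulation}

\paragraph{Matching Market}
There are $n\ge2$ unit-demand buyers with quasi-linear utilities and a set $\M$ of $m$ goods. Valuations and bids are vectors in $\mathbb{R}^m_{\ge0}$. Receiving nothing is modeled by a dummy good $0$ in unlimited supply, whose value, bid and price are zero. For a vector $w$ we write $w^*=\max_j w_j$. For a list $\mathbf{w}$ of vectors, $W(\mathbf{w})$ is the weight of a maximum-weight matching.

At prices $p\ge0$, a good $j\in\M\cup\{0\}$ is \textbf{preferred} by buyer $i$ if it maximizes $w_{ij}-p_j$. The vector $p$ is an \textbf{MCP} if some matching gives every buyer a preferred good and sells every good of positive price. We use the following standard facts \cite{Shapley,SS,Leonard,DG}.

\begin{fact}\label{fact}
There is a minimum and a maximum MCP, and every MCP supports every maximum-weight matching. Moreover:
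\begin{enumerate}
\item[(a)] At the minimum MCP, a buyer $i$ who receives $j$ pays the VCG price $W(\mathbf{w}_{-i})-W(\mathbf{w})+w_{ij}$.
\item[(b)] At the minimum MCP, for every nonempty set $Q$ of positively priced goods, at least $|Q|+1$ buyers have a preferred good in $Q$. (Otherwise the prices in $Q$ could be lowered.)
\item[(c)] The maximum MCP of good $j$ is the decrease in $W$ caused by removing $j$. It does not fall when a buyer is added.
\end{enumerate}
\end{fact}

\paragraph{The Auction Game}
The valuations $v_1,\dots,v_n$ are i.i.d.\ vectors with finite means. Each buyer submits a bid vector. The \textbf{descending price auction} selects a maximum-weight matching for the bids, breaking ties arbitrarily, and charges the maximum MCP for the bids. This is the direct mechanism considered in \cite{SASS}.

\begin{dfn}
Suppose that buyer $i$ bids $b_i=\sigma_i(v_i,\omega)$, where the random seed $\omega$ is independent of the valuations. This is a \textbf{coarse correlated equilibrium} if no buyer can raise her expected utility by switching to a strategy that depends only on her valuation and on fresh randomness.
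\end{dfn}

Every Bayesian Nash equilibrium (BNE), pure or mixed, is of this form. A BNE is \textbf{symmetric} if all buyers use the same mixed strategy, so that the bids are i.i.d.

For a given equilibrium, $\Rev$, $\Wel$ and $U=\Wel-\Rev$ denote expected revenue, welfare and total buyer utility. We write $\OPT=\E W(\mathbf{v})$, and $\VCG$ for the expected revenue of VCG under truthful bidding. A zero bid guarantees nonnegative utility, so $\Rev\le\Wel\le\OPT<\infty$.

\begin{dfn}
For $\kappa\ge1$, the prior is \textbf{$\kappa$-bounded} if a valuation $v$ drawn from it satisfies
$\Pr[v_j>a,\ v_k>a']\le\kappa\Pr[v_j>a]\Pr[v_k>a']$ for all goods $j\ne k$ and all real $a,a'$.
\end{dfn}

Pairwise independent values are $1$-bounded.

\section{Design of Deviating Bids}

We use two families of deviations. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Bids on a Single Good}

Let $q^i_j$ be the maximum MCP of good $j$ for the bids of the buyers other than $i$. By Fact~\ref{fact}(c), it is at most the price $p_j$ charged when $i$ is present.

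\begin{lem}\label{lem:single}
Suppose that buyer $i$ bids $z$ on good $j$ and zero elsewhere. She pays at most $z$ if she receives $j$, and nothing otherwise. If $z>q_j^i$, she receives $j$.
\end{lem}

Write a buyer's value for good $j$ as $V_j(x_j)$, where $V_j$ is nonincreasing and the \textbf{rank} $x_j$ is uniform on $(0,1)$. Atoms are split by independent randomization. For integers $r\ge0$, define
\[
A(r)=\sum_j\int_0^1V_j(x)(1-x)^r\,dx,\qquad B(r)=A(r)-A(r+1)=\sum_j\int_0^1V_j(x)\,x(1-x)^r\,dx .
\]
With $N$ buyers, the expected sum over goods of the highest value is $NA(N-1)$. The expected sum of the second-highest values is
\[
\SP_N=N(N-1)B(N-2).
\]
Note that $B(r)$ is nonincreasing in $r$ and $\SP_N$ is nondecreasing in $N$.

A buyer who bids on one good gives up her opportunities on the others. The next lemma bounds what this costs.

\begin{lem}\label{lem:overlap}
Let the prior be $\kappa$-bounded, and let $0\le\varphi_j(x)\le V_j(x)(1-x)^r$ for all $j$ and $x$. Then
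\[
\E\max_j\varphi_j(x_j)\ \ge\ \sum_j\int_0^1\varphi_j(x)\,dx-\kappa(m-1)B(r).
\]
\end{lem}

Now let a buyer of rank $x$ bid just enough to win with probability $(1-x)^r$. This is her chance of having the best rank against $r$ rivals. We are free to choose $r$, whatever the true number of rivals is.

\begin{lem}\label{lem:rank}
If the prior is $\kappa$-bounded, then every coarse correlated equilibrium satisfies, for every integer $r\ge1$,
\[
\frac Un+\frac{\Rev}{r}\ \ge\ A(r)-\kappa(m-1)B(r).
\]
\end{lem}

\subsection{Tight Sets and Layered Bids}

Single-good bids are not enough under correlation. If all goods are identical and demand is light, a buyer should bid on all of them, and she will almost never pay. We therefore need to know when a whole set of goods is expensive.

\begin{dfn}
For $t>0$ let $T_t(w)=\{j\in\M\cup\{0\}:w_j>w^*-t\}$. A vector $w$ is \textbf{$t$-confined} to $Q\subseteq\M$ if $T_t(w)\subseteq Q$. Let $N_t(Q;\mathbf{w})$ be the number of vectors in the list $\mathbf{w}$ that are $t$-confined to $Q$. The list is \textbf{$t$-tight} if $N_t(Q;\mathbf{w})\ge|Q|$ for some nonempty $Q\subseteq\M$. It is \textbf{$t$-constricted} if $N_t(Q;\mathbf{w})>|Q|$ for some such $Q$.
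\end{dfn}

These properties are preserved when $t$ decreases. The zero vector is never confined.

\begin{lem}\label{lem:gap}
Let $p$ be an MCP, let $L\subseteq\M$ be nonempty, and let $k\in\M\cup\{0\}$ satisfy $\Delta=\min_{j\in L}p_j-p_k>0$. Then there is a set $Q$ of positively priced goods, with $L\subseteq Q$ and $k\notin Q$, such that every buyer with a preferred good in $Q$ is $(\Delta/m)$-confined to $Q$.
\end{lem}

\begin{lem}\label{lem:tight}
\begin{enumerate}
\item[(a)] If a list is $t$-tight, its maximum MCP has a price of at least $t$.
\item[(b)] If a list is $t$-constricted, its minimum MCP has a price of at least $t$.
\item[(c)] If the minimum MCP has a price $P>0$, the list is $(P/m)$-constricted.
\end{enumerate}
\end{lem}

So the maximum MCP reacts when a set of goods is filled, while VCG reacts only when it overflows.

Given a valuation $v$, sort its values as $v_{(1)}\ge\dots\ge v_{(m)}\ge v_{(m+1)}=0$. The $l$-th \textbf{layer} $L_l$ consists of the first $l$ goods in this order, and its \textbf{gap} is $g_l=v_{(l)}-v_{(l+1)}$. Thus $v=\sum_lg_l\one_{L_l}$. A \textbf{layered bid} is a vector $\sum_lz_l\one_{L_l}$ with $0\le z_l\le g_l$.

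\begin{lem}\label{lem:layer}
Suppose that a buyer with valuation $v$ makes a layered bid against a list $X$ of $n-1$ other bids. Let $k$ be the good she receives and $\pi_l$ the lowest resulting price in $L_l$. Her utility is at least
\[
v^*-\sum_l\Big((g_l-z_l)\one\{k\notin L_l\}+\min(z_l,\pi_l)\Big).
\]
Furthermore:
\begin{enumerate}
\item[(a)] If $z_l>0$ and $k\notin L_l$, then $l<n$ and $X$ is $(z_l/m)$-tight.
\item[(b)] If $\pi_l>ms>0$, then $N_s(Q;X)\ge|Q|-1$ for some $Q\supseteq L_l$.
\end{enumerate}
\end{lem}

\section{Revenue Attained in Equilibrium}

\subsection{Many Buyers and Bounded Dependence}

We combine Lemma~\ref{lem:rank} with the bound $U+\Rev\le nA(n-1)$. Taking $r$ slightly below $n$ bounds the revenue from below, and taking $r$ slightly above $n$ bounds it from above. At $r=n$ the revenue cancels and we obtain a bound on the welfare loss.

\begin{thm}\label{thm:thick}
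Let the buyers be i.i.d.\ with a $\kappa$-bounded prior, let $n\ge36\kappa m$, and put $\delta=\sqrt{\kappa m/n}$. Every coarse correlated equilibrium of the descending price auction satisfies
\[
(1-3\delta)\,\VCG\le\Rev\le(1+12\delta)\,\VCG\qquad\text{and}\qquad\OPT-\Wel\le3\delta^2\,\VCG .
\]
Moreover, $|\Rev-\SP_n|\le3\delta\,\SP_n$.
\end{thm}

\begin{cor}\label{cor:opt}
Let the buyers be i.i.d., with values that are independent across goods and regular in the sense of \cite{Myerson}, and let $n\ge36m$. Every coarse correlated equilibrium earns at least a $1-O(\sqrt{m/n})$ fraction of the revenue of any Bayesian incentive compatible, interim individually rational mechanism for the same $n$ buyers.
\end{cor}

\subsection{Arbitrary Correlation across Goods}

\begin{thm}\label{thm:general}
Let $n\ge2$ buyers be i.i.d.\ with any prior on $\mathbb{R}^m_{\ge0}$ that has finite means. Every symmetric BNE of the descending price auction satisfies
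\[
\frac{\VCG}{1920\,m^5}\ \le\ \Rev\ \le\ 24m^3\big(160\,m^42^m\big)^m\,\VCG .
\]
\end{thm}

To remove the dependence on $n$, we mark some buyers as \textbf{major}. If $n\le2m$, all buyers are major and we put $t_0=0$. Otherwise we choose a cutoff $t_0$ so that each buyer is major with probability exactly $2m/n$, major buyers have $v_i^*\ge t_0$, and the others have $v_i^*\le t_0$. Ties at $t_0$ are resolved by independent coins that play no part in the game. Let $\tilde v_i=v_i$ if $i$ is major and $\tilde v_i=0$ otherwise.

Let $u_i(v_i)\in[0,v_i^*]$ be the interim equilibrium utility. We define the \textbf{congestion} $\Gamma$ and the \textbf{shortfall} $\Lambda$ by
\[
\Gamma=\E\Big[\sum_i\tilde v_i^*-W(\tilde{\mathbf{v}})\Big],\qquad
\Lambda=\sum_i\E\big[(v_i^*-u_i(v_i))\one\{i\text{ is major}\}\big].
\]
Congestion is the value that major buyers must lose because they cannot all have their favorite goods. Shortfall is what they lose in equilibrium, payments included.

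\begin{lem}\label{lem:compare}
We have $\Gamma\le\Lambda$, \ $\Rev\le\Lambda+\Gamma$, \ $\VCG\le3m\,\Gamma$, \ and \ $\Gamma\le4m^2\,\VCG$.
\end{lem}

The main step is an upper bound on the shortfall. A buyer bids enough on each layer that her chance of being pushed out of it is at most $1/\theta$ times the chance that it is truly contested. We show that the total cost of doing so is bounded by a multiple of the revenue.

\begin{lem}\label{lem:main}
For $\theta>0$ put $\rho=\min(1,2^m\theta^{1/m})$. In every symmetric BNE,
\[
\Lambda\ \le\ \frac{m+1}{\theta}\,\Gamma+80\,m^3\max(m,\theta)\,\rho\,\Rev .
\]
\end{lem}

A large $\theta$ gives the lower bound in Theorem~\ref{thm:general}, and a small $\theta$ gives the upper bound.

\section{Conclusions and Future Work}

With i.i.d.\ buyers, pairwise independent values and many more buyers than goods, the choice between the two extreme MCPs has almost no effect on revenue. Under arbitrary correlation, in symmetric equilibria, its effect is bounded in terms of the number of goods alone.

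Three questions remain. First, we have not shown that the rate $\sqrt{m/n}$, or the dependence on $m$ in Theorem~\ref{thm:general}, is best possible. Second, our proof of Theorem~\ref{thm:general} needs i.i.d.\ bids and does not cover asymmetric equilibria. Third, it would be interesting to know whether a constant-factor increase in the number of buyers removes the dependence on $m$ for all priors.

\appendix
\section{Appendix-Discussion}

\subsection{Importance of Identical Buyers}\label{app:iid}

The following example is in the spirit of \cite{MR}. There is one good, so the auction is a first-price auction, and ties favor buyer 1. Each of two buyers independently has value $2$ with probability $\gamma<1/2$. Otherwise buyer 1 has value $1$ and buyer 2 has value $0$.

Let the low types bid zero. Let the high types bid on $[0,2\gamma]$ with the distribution function $H$ given by $(2-z)(1-\gamma+\gamma H(z))=2(1-\gamma)$. The high types are indifferent on $(0,2\gamma]$. The type with value $1$ earns $1-\gamma$ at bid zero, and $2(1-\gamma)(1-z)/(2-z)\le1-\gamma$ at a bid $z\le2\gamma$. Bidding above $2\gamma$ helps nobody, so this is a BNE. Its revenue is at most $4\gamma^2$, while VCG earns at least $\gamma$.

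\subsection{Existence of Equilibria}

Our theorems describe every equilibrium of the stated kind. They do not assert that one exists when bids are continuous. Suppose instead that values and bids lie on a finite grid $\{0,\eta,2\eta,\dots,h\eta\}$ and that ties are broken uniformly. Then a symmetric BNE exists \cite{Nash}. Our deviations can be placed on the grid, because they never exceed the buyer's values and each is specified only up to $\eta$. Lemma~\ref{lem:rank} then holds with an additive error of $\eta$, and Lemma~\ref{lem:main} with an additive error of $2m^2\eta$. Hence both theorems hold up to additive errors that vanish with $\eta$.

\section{Appendix-Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:single}}
A buyer weakly prefers her good to the dummy good, so she never pays more than her bid on it. A matching that does not give $j$ to $i$ has weight at most $W(\mathbf{b}_{-i})$. By Fact~\ref{fact}(c), the best matching that does has weight $z+W(\mathbf{b}_{-i})-q^i_j$, which is larger when $z>q_j^i$. \qed

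\subsection{Proof of Lemma \ref{lem:overlap}}
Given $v$, the ranks are independent, and $\Pr[x_j<x\mid v]$ is a fixed convex combination of $\one\{v_j>a\}$ and $\one\{v_j\ge a\}$ for a suitable $a$. The inequality defining $\kappa$-boundedness extends to weak inequalities by taking limits. Hence $\Pr[x_j<x,\ x_k<y]\le\kappa xy$ for $j\ne k$.

Put $f_j(x)=V_j(x)(1-x)^r$ and $\alpha_j(y)=\Pr[f_j(x_j)>y]$. Since each $f_j$ is nonincreasing,
\[
\E\min\big(f_j(x_j),f_k(x_k)\big)\le\kappa\int_0^\infty\alpha_j\alpha_k\,dy\le\frac\kappa2\int_0^\infty(\alpha_j^2+\alpha_k^2)\,dy=\kappa\int_0^1x\big(f_j(x)+f_k(x)\big)\,dx .
\]
The sum of the right side over pairs $j<k$ is $\kappa(m-1)B(r)$. The lemma now follows from the pointwise bound $\max_j\varphi_j\ge\sum_j\varphi_j-\sum_{j<k}\min(f_j,f_k)$. \qed

\subsection{Proof of Lemma \ref{lem:rank}}
Let $P_j$ be the quantile function of the equilibrium price $p_j$. Thus $\Pr[p_j\le P_j(y)]\ge y$ and $\int_0^1P_j(y)\,dy=\E p_j$. Define
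\[
\varphi_j(x)=(1-x)^r\,\Big(V_j(x)-P_j\big((1-x)^r\big)\Big)^+ .
\]
Buyer $i$ deviates as follows. She picks a good $j$ maximizing $\varphi_j(x_j)$. If the maximum is zero, she bids zero. Otherwise she bids on $j$ alone, an amount that exceeds $P_j((1-x_j)^r)$ by at most $\eta$ and is at most her value.

The threshold $q^i_j$ is independent of her ranks and satisfies $q_j^i\le p_j$. By Lemma~\ref{lem:single}, given her ranks she wins with probability at least $(1-x_j)^r$, and her expected utility is at least $\varphi_j(x_j)-\eta$. Letting $\eta\to0$ and averaging over buyers gives $U/n\ge\E\max_j\varphi_j(x_j)$. Finally,
\[
\int_0^1(1-x)^rP_j\big((1-x)^r\big)\,dx\le\int_0^1(1-x)^{r-1}P_j\big((1-x)^r\big)\,dx=\frac{\E p_j}{r}.
\]
Hence $\sum_j\int\varphi_j\ge A(r)-\Rev/r$, and Lemma~\ref{lem:overlap} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gap}}
The prices of the goods in $\M\cup\{0\}$ take at most $m+1$ distinct values. So two consecutive values in $[p_k,\min_{j\in L}p_j]$ differ by at least $\Delta/m$. Let $Q$ be the set of goods priced at or above the larger of the two. If a buyer with vector $w$ prefers $j\in Q$, then every $j'\notin Q$, including the dummy good, satisfies $w^*-w_{j'}\ge w_j-w_{j'}\ge p_j-p_{j'}\ge\Delta/m$. \qed

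\subsection{Proof of Lemma \ref{lem:tight}}
Suppose that all prices of an MCP are below $t$. A buyer who is $t$-confined to $Q$ obtains more than $w^*-t$ from her top good, and at most $w^*-t$ from any good outside $Q$. So all her preferred goods lie in $Q$. This is impossible for $|Q|+1$ buyers, which proves (b). If there are $|Q|$ such buyers, they hold all the goods of $Q$. A small uniform increase of the prices in $Q$ then preserves market clearing, so the MCP is not the maximum. This proves (a).

For (c), apply Lemma~\ref{lem:gap} with $k=0$ and with $L$ consisting of a good of price $P$. Then use Fact~\ref{fact}(b). \qed

\subsection{Proof of Lemma \ref{lem:layer}}
Let $b$ be the layered bid. The utility is $(v_k-b_k)+(b_k-p_k)$, and the first term equals $\sum_l(g_l-z_l)\one\{k\in L_l\}$. It suffices to show that $b_k-p_k\ge\sum_l(z_l-\pi_l)^+$. This is clear if the sum is zero. Otherwise let $l$ be the first index with $z_l>\pi_l$. Comparing $k$ with the cheapest good of $L_l$ gives
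\[
b_k-p_k\ge\sum_{l'\ge l}z_{l'}-\pi_l\ge\sum_{l'}(z_{l'}-\pi_{l'})^+ .
\]

For (a), every $j\in L_l$ satisfies $p_j-p_k\ge b_j-b_k\ge z_l$. Lemma~\ref{lem:gap} gives a set $Q\supseteq L_l$ with $k\notin Q$. All its goods are sold to other buyers, and these buyers are $(z_l/m)$-confined to $Q$. In particular $l\le|Q|\le n-1$.

For (b), apply Lemma~\ref{lem:gap} to $L_l$ and the dummy good. At least $|Q|-1$ goods of the resulting set $Q$ are sold to other buyers, who are $s$-confined to $Q$. \qed

\subsection{Proof of Theorem \ref{thm:thick}}
Put $c=\kappa(m-1)$, so that $c+1\le\delta^2n$. The hypothesis gives $\delta\le1/6$, $n\ge36$ and $\delta n\ge6$. From Lemma~\ref{lem:rank}, $U=\Wel-\Rev$ and $\OPT\le nA(n-1)$ we obtain, for every $r\ge1$,
\begin{equation}\label{eq:master}
\Big(\frac1r-\frac1n\Big)\Rev\ \ge\ A(r)-A(n-1)-cB(r)+\frac{\OPT-\Wel}{n}.
\end{equation}

\paragraph{Welfare} Taking $r=n$ gives
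\[
\OPT-\Wel\le n\big(B(n-1)+cB(n)\big)\le\delta^2n^2B(n-2)\le\tfrac{36}{35}\,\delta^2\,\SP_n .
\]

\paragraph{Upper bound} Take $r=n+d$ with $d=\lceil\delta n\rceil$. Since $A(n-1)-A(n+d)\le(d+1)B(n-2)$, inequality \eqref{eq:master} gives $\frac{d}{n(n+d)}\Rev\le(d+\delta^2n)B(n-2)$. Therefore
\[
\Rev\le\Big(1+\frac{\delta^2n}{d}\Big)\Big(1+\frac{d+1}{n-1}\Big)\SP_n\le(1+\delta)(1+1.4\,\delta)\,\SP_n\le(1+3\delta)\,\SP_n ,
\]
where we used $d+1\le\delta n+2\le\frac43\delta n$.

\paragraph{Lower bound} Take $r=n-d$ with $d=\lceil\delta n/\sqrt2\rceil$, so that $1\le r\le n-2$. Since $\SP_N$ is nondecreasing,
\[
A(r)-A(n-1)=\sum_{N=r+2}^{n}\frac{\SP_N}{N(N-1)}\ge\SP_{r+2}\Big(\frac1{r+1}-\frac1n\Big)=(d-1)\Big(1-\frac{d-2}{n}\Big)B(r).
\]
Substituting this in \eqref{eq:master} gives $\frac{d}{rn}\Rev\ge\big(d-\delta^2n-\frac{d(d-1)}n\big)B(r)$. We have $\delta^2n/d\le\sqrt2\,\delta$ and $(d-1)/n\le\delta/\sqrt2$, so the bracket is positive. Using $B(r)\ge B(n-2)$,
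\[
\Rev\ge\Big(1-\frac{d-1}{n-1}\Big)\Big(1-\frac{\delta^2n}{d}-\frac{d-1}{n}\Big)\SP_n\ge(1-3\delta)\,\SP_n .
\]

\paragraph{Revenue of VCG} By Fact~\ref{fact}(b) applied to single goods, a positive minimum price is at most the second-highest value for that good. So $\VCG\le\SP_n$.

For a lower bound, consider only the first $r+1\le n$ buyers. Let each name a good maximizing $V_j(x_j)(1-x_j)^r$, and give it to her if her rank for it is the best among these buyers. By Lemma~\ref{lem:overlap}, this matching has expected value at least $(r+1)(A(r)-cB(r))$. On the other hand, each $v_{ij}$ is at most the VCG utility of $i$ plus the minimum price of $j$ in the full market. So the expected value is at most $\frac{r+1}{n}(\OPT-\VCG)+\VCG$. It follows that
\[
\Big(\frac1r-\frac1n\Big)\VCG\ge A(r)-A(n-1)-cB(r).
\]
The calculation in the previous paragraph now gives $\VCG\ge(1-3\delta)\SP_n\ge\SP_n/2$. The theorem follows, since $(1+3\delta)/(1-3\delta)\le1+12\delta$. \qed

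\subsection{Proof of Corollary \ref{cor:opt}}
We may assume that the mechanism gives each buyer at most one good, by keeping only the best good of her bundle according to her report. It is then also incentive compatible and individually rational for additive buyers with the same values. Beyhaghi and Weinberg \cite{BW} prove that for $n$ i.i.d.\ additive buyers and $m$ independent regular items, the optimal Bayesian revenue is at most $\SP_N$ for some $N=n+O(\sqrt{nm})$. Since $B$ is nonincreasing,
\[
\SP_N\le\frac{N(N-1)}{n(n-1)}\,\SP_n=\big(1+O(\sqrt{m/n})\big)\SP_n .
\]
Now apply Theorem~\ref{thm:thick} with $\kappa=1$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}
Let $Z$ be the number of major buyers, so $\E Z\le2m$. At most $m$ of them are served, so $\Gamma\ge t_0\E(Z-m)=mt_0$.

The total utility of the major buyers never exceeds $W(\tilde{\mathbf{v}})$. This gives $\Gamma\le\Lambda$. Since interim utilities are nonnegative and there are at most $m$ winners,
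\[
\Rev=\Wel-U\le\E\sum_{i\text{ wins}}\big(v_i^*-u_i(v_i)\big)\le\Lambda+mt_0\le\Lambda+\Gamma .
\]

By Fact~\ref{fact}(a), the VCG payment of a winner $i$ is at most
\[
\Big(\sum_{i'\ne i}\tilde v_{i'}^*+mt_0\Big)-W(\tilde{\mathbf{v}})+(\tilde v_i^*+t_0).
\]
Hence $\VCG\le m\big(\Gamma+(m+1)t_0\big)\le3m\Gamma$.

For the last inequality, let $P$ be the largest price in the minimum MCP of $\tilde{\mathbf{v}}$, and let $\mathcal{E}_t$ be the event that $\tilde{\mathbf{v}}$ is $t$-constricted. In an optimal matching for $\tilde{\mathbf{v}}$, each major buyer receives value at least $\tilde v_i^*-P$. By Lemma~\ref{lem:tight}(c),
\[
\Gamma\le\E[ZP]\le m\int_0^\infty\E\big[Z\one_{\mathcal{E}_t}\big]\,dt .
\]
The event $\mathcal{E}_t$ is witnessed by at most $m+1$ buyers. So on $\mathcal{E}_t$, the list $\tilde{\mathbf{v}}_{-i}$ is $t$-constricted for all but at most $m+1$ indices $i$. That list is independent of whether $i$ is major. Therefore $\E[Z\one_{\mathcal{E}_t}]\le(m+1+2m)\Pr[\mathcal{E}_t]$. On $\mathcal{E}_t$ the list $\mathbf{v}$ is also $t$-constricted, so $\int\Pr[\mathcal{E}_t]\,dt\le\VCG$ by Lemma~\ref{lem:tight}(b). Thus $\Gamma\le m(3m+1)\VCG\le4m^2\VCG$. \qed

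\subsection{Proof of Lemma \ref{lem:main}}
Let $\varepsilon(s)$ be the probability that the $n$ equilibrium bids are $s$-tight. This function is nonincreasing, and Lemma~\ref{lem:tight}(a) gives
\begin{equation}\label{eq:eps}
\int_0^\infty\varepsilon(s)\,ds\le\Rev .
\end{equation}
Let $\tilde v$ denote one truncated valuation. For a vector $v$ and $t>0$, define
\[
\tau(v,t)=\Pr\big[\text{there is }Q\subseteq\M\text{ with }T_t(v)\subseteq Q\text{ and }N_t(Q;\tilde{\mathbf{v}}_{-i})\ge|Q|\big].
\]
This does not depend on $i$, and it is nonincreasing in $t$.

\begin{claim}\label{cl:tau}
$n\,\E\int_0^\infty\tau(\tilde v,t)\,dt\le(m+1)\Gamma$.
\end{claim}
\begin{proof}
Fix $\tilde{\mathbf{v}}$ and an optimal matching for it. Let $Y_t$ count the buyers $i$ for whom the event defining $\tau(\tilde v_i,t)$ occurs. Let $Y_t'$ count the buyers whose assigned good lies outside $T_t(\tilde v_i)$. A buyer counted by $Y_t$ has $0\notin T_t(\tilde v_i)$, so $Y'_t\ge Y_t-m$. If $Y_t>0$, the list is $t$-constricted, so $Y'_t\ge1$. Hence $Y_t\le(m+1)Y'_t$. Finally, $\int_0^\infty Y'_t\,dt=\sum_i\tilde v_i^*-W(\tilde{\mathbf{v}})$.
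\end{proof}

\paragraph{The deviation} For a valuation $v$ put $t_l=g_1+\dots+g_l$. If $g_l>0$, then $T_{t_l}(v)=L_l$. Call layer $l$ \textbf{active at level $s$} if
\[
g_l>0,\qquad l<n,\qquad\text{and}\qquad\tau(v,t_l)<\theta\,\varepsilon(s).
\]
Let $s_l\in[0,\infty]$ be the supremum of the levels at which it is active, with $s_l=0$ if there are none. The layer is then active at every level in $(0,s_l)$. A major buyer deviates to the layered bid with $z_l=\min(g_l,\,ms_l+\eta)$, where $\eta>0$.

If $z_l<g_l$, the layer is not active at level $z_l/m$. By Lemma~\ref{lem:layer}(a), the buyer then ends outside $L_l$ with probability zero if $l\ge n$, and with probability at most $\varepsilon(z_l/m)\le\tau(v,t_l)/\theta$ otherwise. We also have
\[
\sum_lg_l\,\tau(v,t_l)\le\int_0^\infty\tau(v,t)\,dt,\qquad\min(z_l,\pi_l)\le\eta+m\int_0^{s_l}\one\{\pi_l>ms\}\,ds .
\]
Let $X$ be a list of $n-1$ independent equilibrium bids, independent of $\tilde v$. Let $C(s)$ be $n$ times the expected number of layers of $\tilde v$ that are active at level $s$ and lie in some $Q$ with $N_s(Q;X)\ge|Q|-1$. The equilibrium condition, Lemma~\ref{lem:layer} and Claim~\ref{cl:tau} give
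\[
\Lambda\le\frac{m+1}{\theta}\,\Gamma+m\int_0^\infty C(s)\,ds+2m^2\eta .
\]
We let $\eta\to0$. By \eqref{eq:eps}, it remains to prove that
\begin{equation}\label{eq:cost}
C(s)\le80\,m^2\max(m,\theta)\,\rho\,\varepsilon(s).
\end{equation}

Fix $s$ and write $\varepsilon=\varepsilon(s)$. For nonempty $Q\subseteq\M$, let $x_Q$ be the probability that $\tilde v$ has an active layer contained in $Q$. Let $y_Q$ be the probability that an equilibrium bid is $s$-confined to $Q$. Only major buyers have active layers, so $nx_Q\le2m$.

\begin{claim}\label{cl:x}
Let $K=|Q|$. If $K<n$, then $nx_Q\le4m(\theta\varepsilon)^{1/K}$. If $K=n$, then $nx_Q\le mK(\theta\varepsilon)^{1/K}$.
\end{claim}
\begin{proof}
First let $K<n$, and let $D_t$ be the set of vectors that are $t$-confined to $Q$. Suppose that $v$ has an active layer $L_l\subseteq Q$. Then $v\in D_{t_l}$. Moreover, the probability that at least $K$ of $n-1$ independent copies of $\tilde v$ lie in $D_{t_l}$ is at most $\tau(v,t_l)<\theta\varepsilon$. The sets $D_t$ are nested, so the bound $\theta\varepsilon$ passes to the union of all the sets $D_{t_l}$ that arise in this way. That union has probability at least $x_Q$. Hence
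\begin{equation}\label{eq:bin}
\Pr\big[\mathrm{Bin}(n-1,x_Q)\ge K\big]\le\theta\varepsilon .
\end{equation}
Form $K$ disjoint groups of $h=\lfloor(n-1)/K\rfloor\ge n/(2K)$ trials. Each group contains a success with probability at least
\[
\frac{hx_Q}{1+hx_Q}\ge\frac{nx_Q}{2K+nx_Q}\ge\frac{nx_Q}{4m}.
\]
So $(nx_Q/4m)^K\le\theta\varepsilon$.

Now let $K=n$, which forces $n\le m$. Active layers have fewer than $n$ goods, so $x_Q\le\sum_{j\in Q}x_{Q\setminus\{j\}}$. By \eqref{eq:bin}, $x_{Q\setminus\{j\}}^{\,n}\le x_{Q\setminus\{j\}}^{\,n-1}\le\theta\varepsilon$. Thus $nx_Q\le n^2(\theta\varepsilon)^{1/n}$.
\end{proof}

Put $\theta_+=\max(\theta,1)$. For $K\le m$ we have $\theta^{1/K}\le\rho\,\theta_+^{1/K}$. So Claim~\ref{cl:x} yields
\begin{equation}\label{eq:x}
K\cdot nx_Q\le4mK^2\rho\,(\theta_+\varepsilon)^{1/K}\qquad\text{whenever }K=|Q|\le n .
\end{equation}

\paragraph{When $X$ is $s$-tight} This event has probability at most $\varepsilon$. The expected number of active layers, multiplied by $n$, is at most $2m^2$. If $\theta<1$, it is also at most $\sum_{|Q|<n}nx_Q\le2^m\cdot4m\,\theta^{1/m}$. So this event contributes at most $4m^2\rho\,\varepsilon$ to $C(s)$.

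\paragraph{When $X$ is not $s$-tight} The slack $|Q|-N_s(Q;X)$ is now at least $1$ for every nonempty $Q$. It is a submodular function of $Q$, because each indicator $\one\{T\subseteq Q\}$ is supermodular. So the union of two intersecting sets of slack $1$ has slack $1$. The maximal sets of slack $1$ are therefore disjoint. We call them the \textbf{blocks} of $X$, and we say that an $s$-tight list has no blocks.

A block has at most $n$ goods. Every layer counted by $C(s)$ in the present case lies in a block, and a block $Q$ contains at most $|Q|$ layers of $\tilde v$. The remaining contribution to $C(s)$ is thus at most
\begin{equation}\label{eq:blocks}
\E\sum_{Q\text{ block of }X}|Q|\cdot nx_Q .
\end{equation}

\begin{claim}\label{cl:y}
$\E\sum_{Q\text{ block of }X}ny_Q\le m\varepsilon$.
\end{claim}
\begin{proof}
The bids are i.i.d.\ and the blocks are disjoint. So the left side is the expected number of buyers $i$ whose bid is $s$-confined to a block of $\mathbf{b}_{-i}$. For such a buyer, $\mathbf{b}$ is $s$-tight and $\mathbf{b}_{-i}$ is not. Tightness is witnessed by at most $m$ buyers, so at most $m$ buyers can have this property.
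\end{proof}

Call a set $Q$ of size $K$ \textbf{heavy} if $ny_Q\ge K^2(\theta_+\varepsilon)^{1/K}/(15m)$, and \textbf{light} otherwise. By \eqref{eq:x}, a heavy block satisfies $K\cdot nx_Q\le60m^2\rho\cdot ny_Q$. By Claim~\ref{cl:y}, heavy blocks contribute at most $60m^3\rho\,\varepsilon$ to \eqref{eq:blocks}.

A set of size $K$ is a block only if $K-1$ bids are $s$-confined to it. This has probability at most $(ny_Q)^{K-1}/(K-1)!$. There are at most $m^K/K!$ sets of size $K$. By \eqref{eq:x}, light blocks contribute at most
\begin{align*}
\sum_{K\ge1}\frac{m^K}{K!}\cdot\frac{4mK^2\rho\,(\theta_+\varepsilon)^{1/K}}{(K-1)!}\bigg(\frac{K^2(\theta_+\varepsilon)^{1/K}}{15m}\bigg)^{K-1}
&=4m^2\rho\,\theta_+\varepsilon\sum_{K\ge1}K\Big(\frac{K^K}{K!}\Big)^215^{1-K}\\
&\le16m^2\rho\,\theta_+\varepsilon .
\end{align*}
The last step uses $K^K/K!\le e^{K-1}$, $e^2/15<1/2$ and $\sum_KK2^{1-K}=4$.

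Adding the three contributions gives $C(s)\le(4m^2+60m^3+16m^2\theta_+)\rho\,\varepsilon$, which implies \eqref{eq:cost}. \qed

\subsection{Proof of Theorem \ref{thm:general}}
First take $\theta=4m$, so that $\rho=1$. Lemmas~\ref{lem:compare} and~\ref{lem:main} give $\Gamma\le\Lambda\le\Gamma/2+320m^4\Rev$. Since $\Gamma$ is finite,
\[
\VCG\le3m\Gamma\le1920\,m^5\,\Rev .
\]
Next take $\theta=(160m^42^m)^{-m}$, so that $\rho=1/(160m^4)$. The same lemmas give
\[
\Rev\le\Lambda+\Gamma\le\Big(\frac{m+1}{\theta}+1\Big)\Gamma+\frac{\Rev}{2}.
\]
Since $\Rev$ is finite, $\Rev\le6m\Gamma/\theta\le24m^3\,\VCG/\theta$. \qed

\end{document}
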